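# EXISTENCE FOR NON CONVEX INTEGRALS BY AN EXCHANGE ARGUMENT

Claude

*Autonomous unpublished manuscript*

We give a short elementary proof that the integral of a normal integrand with superlinear growth attains its minimum among the functions in $L^1(0,1,\mathbf R^n)$ with a prescribed integral. The existence proof produces a strongly convergent sequence and uses no convexification, measurable selection or theorem of Lyapunov type. A separate duality argument, with one measurable selection, shows that the minimum equals that of the convexified problem.

## Introduction.

Given a normal integrand $f:[0,1]\times\mathbf R^n\to\mathbf R\cup\{+\infty\}$ and a vector $\xi\in\mathbf R^n$, put

$$I_f(x)=\int_0^1 f(t,x(t))\,dt,\qquad L^1_\xi=\Big\{x\in L^1(0,1,\mathbf R^n):\int_0^1x(t)\,dt=\xi\Big\},$$

and consider the problem

$$\text{Minimize }\{I_f(x):x\in L^1_\xi\}.\tag{1}$$

The main theorem of O. Caligaris [1, Theorem 6] says that (1) has a solution for $\xi=0$ under three hypotheses: $f$ satisfies the superlinear growth condition (B.G.C.) recalled below, the biconjugate $f^{**}$ is everywhere finite, and $I_{f^{**}}$ is finite somewhere on $L^1_0$.

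We prove existence for every $\xi$ from (B.G.C.) alone (Theorem 4). The argument in [1] also shows that $I_f$ and $I_{f^{**}}$ have the same minimum, which is therefore finite under the third hypothesis. We recover this too (Corollary 5). Results of this kind are classical, and our contribution is the proof.

The starting point is that two functions can exchange their values on any measurable set without changing the sum of their costs. If they are far apart in $L^1$, suitable exchanges produce, in the limit, two primitives which are far apart in the uniform norm and have the same end points. Now take, among the uniform limits of primitives of almost optimal functions, one of largest $L^2$ norm. It cannot be split in this way, so the functions approximating it form a Cauchy sequence in $L^1$. Fatou's lemma then gives a solution.

Earlier proofs and the origin of the ideas are discussed in the last section.

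## Notations and preliminaries.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the euclidean norm and product, $e_1,\dots,e_n$ for the canonical basis, and $L^1$ for $L^1(0,1,\mathbf R^n)$, with norm $\|\cdot\|_1$. Let $\mathcal C$ be the space of continuous functions $X:[0,1]\to\mathbf R^n$ with $X(0)=0$, with the uniform norm $\|\cdot\|_\infty$. The primitive of $x\in L^1$ is the element of $\mathcal C$ given by

$$Px(t)=\int_0^tx(s)\,ds.$$

An integrand is *normal* if it is measurable for the product of the Lebesgue and Borel $\sigma$-algebras and lower semicontinuous in the second variable for a.e. $t$. Its conjugate is $f^*(t,p)=\sup_v\{\langle p,v\rangle-f(t,v)\}$, and $f^{**}(t,\cdot)$ is the supremum of the affine minorants of $f(t,\cdot)$. Throughout, $f$ is normal and satisfies the basic growth condition

$$(B.G.C.)\qquad \forall p\in\mathbf R^n\quad\exists\gamma_p\in L^1(0,1,\mathbf R):\quad f^*(t,p)\le\gamma_p(t)\quad\text{for a.e. }t.$$

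Adding $\gamma_0$ to $f$ preserves these hypotheses and shifts $I_f$ and $I_{f^{**}}$ by the same constant. So **we assume $f\ge0$**.

For $r>0$ let $\beta_r$ be the maximum of the $2n$ functions $\gamma_p$ with $p=\pm nre_j$. Then $\beta_r$ is integrable and, for a.e. $t$,

$$f(t,v)\ge r|v|-\beta_r(t)\qquad\forall v\in\mathbf R^n.\tag{2}$$

We shall use the lower semicontinuous envelope of the cost, regarded as a function of the primitive:

$$J(X)=\lim_{\varepsilon\downarrow0}\ \inf\{I_f(x):x\in L^1,\ \|Px-X\|_\infty<\varepsilon\},\qquad X\in\mathcal C.$$

Clearly $J\ge0$ and $J(Px)\le I_f(x)$. The function $J$ is lower semicontinuous: if $J(X)>a$, the infimum exceeds $a$ for some $\varepsilon$, and then $J>a$ on the open ball of radius $\varepsilon$ about $X$. Finally, if $J(X)<+\infty$, choosing $x_k$ with cost within $1/k$ of the infimum for $\varepsilon=1/k$ gives

$$Px_k\to X\ \text{ in }\mathcal C,\qquad I_f(x_k)\to J(X).\tag{3}$$

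## Non convex problems with an integral constraint.

The first lemma is the usual consequence of superlinear growth.

LEMMA 1. *For every $a\in\mathbf R$ the set $\{X\in\mathcal C:J(X)\le a\}$ is compact.*

*Proof.* Let $J(X)\le a$ and take $x_k$ as in (3). Integrating (2) along $x_k$ over $[s,t]$, using $f\ge0$ and letting $k\to\infty$, we get

$$|X(t)-X(s)|\le\frac ar+\frac1r\int_s^t\beta_r\qquad\forall r>0.$$

Taking first $r$ large and then $t-s$ small shows that the set is equicontinuous. It is bounded (take $s=0$) and closed, so the Arzelà–Ascoli theorem applies. ■

The second lemma performs the exchange between two functions $w+y$ and $w-y$.

LEMMA 2. *If $w,y\in L^1$ and $\theta:[0,1]\to[-1,1]$ is measurable, then*

$$J\big(P(w+\theta y)\big)+J\big(P(w-\theta y)\big)\le I_f(w+y)+I_f(w-y).$$

*Proof.* If $\theta$ takes only the values $\pm1$, then at each point $w+\theta y$ and $w-\theta y$ are $w+y$ and $w-y$ in some order. Hence $I_f(w+\theta y)+I_f(w-\theta y)$ equals the right-hand side, and the inequality holds.

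In general, divide $[0,1]$ into $k$ equal intervals. On each of them let $\theta_k$ be first $1$ and then $-1$, switching so that $\theta_k$ and $\theta$ have the same integral there. Then $|\int_0^t(\theta_k-\theta)|\le2/k$ for all $t$. So $P((\theta_k-\theta)g)\to0$ in $\mathcal C$ for every step function $g$. Step functions are dense in $L^1$, and

$$\|P((\theta_k-\theta)(y-g))\|_\infty\le2\|y-g\|_1,$$

whence $P(\theta_ky)\to P(\theta y)$ in $\mathcal C$. The inequality for $\theta_k$ passes to the limit because $J$ is lower semicontinuous. ■

The third lemma chooses an exchange which respects the constraint but moves the primitive by a definite amount.

LEMMA 3. *For every $y\in L^1$ there is a measurable $\theta:[0,1]\to[-1,1]$ such that $H=P(\theta y)$ satisfies*

$$H(1)=0,\qquad\|H\|_\infty\ge\frac{\|y\|_1}{2n(n+1)}.$$

*Proof.* Choose a component $y^j$ with $\int_0^1|y^j|\ge\|y\|_1/n$. Divide $[0,1]$ into intervals $T_0,\dots,T_n$ on which $|y^j|$ has equal integrals, and put

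$$a_i=\int_{T_i}\operatorname{sign}(y^j)\,y\,dt\in\mathbf R^n.$$

Looking at the $j$-th component, we see that $|a_i|\ge\|y\|_1/(n(n+1))$. These $n+1$ vectors are linearly dependent, so $\sum c_ia_i=0$ for some reals $c_i$ with $\max|c_i|=1$.

Let $\theta=c_i\operatorname{sign}(y^j)$ on $T_i$. The increment of $H$ over $T_i$ is $c_ia_i$. Thus $H(1)=0$, and $2\|H\|_\infty\ge|a_i|$ for an index with $|c_i|=1$. ■

We come to the existence theorem. Set

$$m(\xi)=\inf\{J(X):X\in\mathcal C,\ X(1)=\xi\}.$$

THEOREM 4. *Let $f$ be a normal integrand satisfying (B.G.C.), and let $\xi\in\mathbf R^n$. Then there is $x_0\in L^1_\xi$ such that*

$$I_f(x_0)=\min\{I_f(x):x\in L^1_\xi\}=m(\xi)\in\mathbf R\cup\{+\infty\}.$$

*Proof.* Write $m=m(\xi)$. Since $m\le J(Px)\le I_f(x)$ on $L^1_\xi$, it suffices to find $x_0\in L^1_\xi$ with $I_f(x_0)\le m$, and we may suppose $m<+\infty$. By Lemma 1 the set

$$M=\{X\in\mathcal C:X(1)=\xi,\ J(X)=m\}$$

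is non-empty and compact. Choose $W\in M$ maximizing $\int_0^1|W|^2$. By (3) there are $x_k\in L^1$, $k\ge1$, with $Px_k\to W$ and $I_f(x_k)\to m$.

We claim that $(x_k)$ is a Cauchy sequence in $L^1$. Otherwise it has two subsequences, which we write as $w_k+y_k$ and $w_k-y_k$, with $\inf_k\|y_k\|_1>0$. Note that $Pw_k\to W$. Let $H_k$ be given by Lemma 3 for $y_k$, so that $H_k(1)=0$ and $\inf_k\|H_k\|_\infty>0$. By Lemma 2,

$$J(Pw_k+H_k)+J(Pw_k-H_k)\le I_f(w_k+y_k)+I_f(w_k-y_k)\to2m.$$

As $J\ge0$, the functions $Pw_k+H_k$ eventually lie in the compact set $\{J\le2m+1\}$. Along a subsequence, therefore, $H_k\to H$ in $\mathcal C$, with $H(1)=0$ and $H\ne0$. By lower semicontinuity,

$$J(W+H)+J(W-H)\le2m.$$

Each term is at least $m$, because $(W\pm H)(1)=\xi$. Hence both $W+H$ and $W-H$ belong to $M$. But

$$\int_0^1|W+H|^2+\int_0^1|W-H|^2=2\int_0^1|W|^2+2\int_0^1|H|^2>2\int_0^1|W|^2,$$

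contrary to the choice of $W$. This proves the claim.

So $x_k$ converges in $L^1$ to some $x_0$, and $\int_0^1x_0=W(1)=\xi$. Pass to a subsequence converging a.e. The lower semicontinuity of $f(t,\cdot)$ and Fatou's lemma give

$$I_f(x_0)\le\int_0^1\liminf_k f(t,x_k(t))\,dt\le\lim_kI_f(x_k)=m.\qquad■$$

The case $\xi=0$ contains [1, Theorem 6].

## Comparison with the convexified problem.

Existence being proved, we identify the minimum value. This section uses three standard facts.

* The biconjugate of a normal integrand is normal, so that $I_{f^{**}}$ is well defined [2, Chapter 14].
* A lower semicontinuous convex function $\mathbf R^n\to[0,+\infty]$ is the supremum of its affine minorants.
* If $g$ is a normal integrand and $g(t,\cdot)$ attains its minimum for a.e. $t$, then a minimum point can be chosen measurably in $t$ [2, Corollary 14.34 and Theorem 14.37].

COROLLARY 5. *With the hypotheses and notations of Theorem 4,*

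$$I_f(x_0)=I_{f^{**}}(x_0)=\min\{I_{f^{**}}(x):x\in L^1_\xi\}.$$

*In particular $I_f(x_0)$ is finite whenever $I_{f^{**}}$ is finite at some point of $L^1_\xi$.*

*Proof.* Since $f^{**}\le f$, it is enough to prove $m(\xi)\le I_{f^{**}}(x)$ for each $x\in L^1_\xi$ with $I_{f^{**}}(x)<+\infty$.

By Lemma 1, the set $\{m\le a\}=\{X(1):J(X)\le a\}$ is compact for every real $a$, so $m$ is lower semicontinuous. Let $w+y$ and $w-y$ solve (1) for two vectors $\eta$ and $\zeta$. Lemma 2 with $\theta=0$ gives

$$2m\Big(\frac{\eta+\zeta}2\Big)\le m(\eta)+m(\zeta).$$

The epigraph of $m$ is thus closed and midpoint convex, hence convex.

Let $b+\langle p,\cdot\rangle$ be an affine minorant of $m$. Put $g(t,v)=f(t,v)-\langle p,v\rangle$ and $r=|p|+1$. By (2), $g(t,v)\ge|v|-\beta_r(t)$, so $g(t,\cdot)$ has a minimum point $z(t)$ for a.e. $t$. Choose $z$ measurable. For a.e. $t$ we have $g(t,z(t))+\langle p,\cdot\rangle\le f(t,\cdot)$, and hence the same inequality with $f^{**}$ in place of $f$. Therefore

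$$|z(t)|-\beta_r(t)\le g(t,z(t))\le f^{**}(t,x(t))-\langle p,x(t)\rangle.$$

It follows that $z\in L^1$. Writing $\eta=\int_0^1z$, we obtain

$$b\le m(\eta)-\langle p,\eta\rangle\le\int_0^1g(t,z(t))\,dt\le I_{f^{**}}(x)-\langle p,\xi\rangle.$$

So every affine minorant of $m$ is at most $I_{f^{**}}(x)$ at $\xi$, and $m(\xi)\le I_{f^{**}}(x)$. ■

## Some final remarks.

Existence without convexity for problems like (1) goes back to Neustadt [3], Aumann and Perles [4] and Olech [5]; see also [6, Chapter 16].

The usual proof, found in different forms in [1] and in Cellina and Colombo [7], has four stages:

1. Minimize $I_{f^{**}}$, using weak compactness in $L^1$ and weak lower semicontinuity of convex integrals.
2. Represent $f^{**}$ along the minimizer, measurably in $t$, by convex combinations of values of $f$.
3. Remove the combinations by a theorem of Lyapunov type.
4. Patch together countably many pieces, since the functions from the second stage need not be integrable.

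A second route passes through compactness and extreme points for Young measures [8], [9]. Existence also follows quickly from Fatou's lemma in several dimensions [10], but that result already contains the difficulty. The Baire category method of [11] uses Lyapunov's theorem as well.

The proof of Theorem 4 needs none of this. Besides linear algebra, it uses the Arzelà–Ascoli theorem, the scalar Fatou lemma and the basic properties of $L^1$: density of step functions, completeness, and a.e. convergent subsequences. The integrand $f^{**}$ never appears in it, which is why no finiteness condition on $f^{**}$ is needed.

Lyapunov's theorem for measures with a density on $[0,1]$ is in fact a by-product. Given $u\in L^1$, let $f(t,v)$ be $0$ for $v\in\{0,u(t)\}$ and $+\infty$ otherwise. By Theorem 4 the set of the integrals $\int_Au$, with $A$ measurable, is $\{m\le0\}$. The first part of the proof of Corollary 5 shows that this set is compact and convex.

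The separate ideas have earlier sources.

* The closest is Olech's lemma (see [12], [13]): selections of a multifunction whose integrals tend to an extreme point of the closure of the set of all such integrals form a Cauchy sequence in $L^1$. Obtaining the Cauchy property by exchanging values comes from there. Visintin [14] has related results on extremality and strong convergence.
* Perturbing an extremal object while keeping finitely many integrals fixed, by linear dependence, is the device of Lindenstrauss's proof of Lyapunov's theorem [15].
* Choosing among relaxed solutions by extremizing an auxiliary integral is the principle of Zagatti's method [16]; compare also [17].
* The rapid switching in Lemma 2 is the usual chattering construction of control theory.

Olech's lemma does not apply directly to (1), since $(\xi,m(\xi))$ need not be an extreme point of the epigraph of $m$. Here extremality is imposed on the whole primitive, where it can always be arranged, and Lemma 3 converts it into the Cauchy property. We have not found this combination in the literature.
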